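# A Short Proof that Learning Bayesian Networks is NP-Complete

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
Chickering (1996) proved that, for every $K \geq 2$, it is NP-complete to decide whether some Bayesian network with at most $K$ parents per node reaches a given BDe score, even under prior equivalence. In this paper, we give a short proof of this theorem by a direct reduction from VERTEX COVER. The prior distribution is built from fair coin tosses, and one counting formula gives the score of every network structure. The same construction works for all $K \geq 2$, and it uses only binary variables, a single case, and a uniform prior over structures.

## 1 Introduction

A common way to learn a Bayesian network is to assign each candidate structure a score, and then to search for a structure that scores well. The standard justification for conducting this search heuristically is a hardness theorem of Chickering (1996). We begin by recalling the score to which that theorem applies.

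Let $U = \{x_1, \ldots, x_n\}$ be a set of discrete variables, and let $D$ be a database of cases, each of which assigns a state to every variable. A *network structure* $B_S$ is a directed acyclic graph on $U$, and $\Pi_i$ (or $\Pi_{x_i}$) is the set of parents of $x_i$. Let $N_{ijk}$ count the cases in which $x_i$ is in state $k$ and $\Pi_i$ is in its $j$th configuration. The BD metric of Cooper and Herskovits (1992) is

$$M(D, B_S) = p(B_S) \prod_{i} \prod_{j} \frac{\Gamma(N'_{ij})}{\Gamma(N'_{ij} + N_{ij})} \prod_{k} \frac{\Gamma(N'_{ijk} + N_{ijk})}{\Gamma(N'_{ijk})} \tag{1}$$

Here $p(B_S)$ is the relative prior probability of the structure, the $N'_{ijk}$ are positive parameters, $N_{ij} = \sum_k N_{ijk}$, and $N'_{ij} = \sum_k N'_{ijk}$.

Heckerman et al. (1995), whom we call HGC, obtain the *BDe metric* by requiring that

$$N'_{ijk} = N' \cdot Q(x_i = k, \Pi_i = j) \tag{2}$$

for one number $N' > 0$ and one joint distribution $Q$ on $U$. A Bayesian network that specifies $Q$ is called a *prior network*. The metric satisfies *prior equivalence* if structures that assert the same conditional independencies have the same value of $p(B_S)$. For each fixed $K$, the search problem has the following decision version:

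**K-LEARN**
INSTANCE: Variables $U$, a database $D$, a scoring metric $M$, and a threshold $t$.
QUESTION: Is $M(D, B_S) \geq t$ for some structure $B_S$ on $U$ with at most $K$ parents per node?

HGC solve the case $K = 1$ in polynomial time for decomposable metrics, and Höffgen (1993) proves hardness for a related problem in PAC learning. Chickering (1996) proves that K-LEARN is NP-complete for every $K \geq 2$, with the BDe metric and prior equivalence. His reduction starts from a degree-bounded feedback arc set problem. It uses five visible and ten hidden variables per arc, two kinds of tuned probability tables, and a case analysis of parent sets. A second reduction handles $K > 2$ by giving unwanted structures prior probability zero, and appeals to a characterization of equivalent structures.

The later proofs that we know address different statements. Chickering et al. (2004) treat the large-sample limit, for $K \geq 3$. Short reductions are available when the score of each parent set may be written freely into the input (Ordyniak and Szeider, 2013; Harviainen et al., 2026), but these do not construct parameters that satisfy Equation 2.

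That equation is the main obstacle. With a single case, it forces the factor contributed by a node $x$ with parents $\Pi$ to have the form $F(\Pi \cup \{x\})/F(\Pi)$, for one set function $F$. Suppose we want to reward $x$ for having parents $y$ and $z$. Raising $F(\{x,y,z\})$ rewards all three choices of child equally. In this paper, we instead lower the denominator: we halve $F(S)$ whenever $S$ contains $y$ and $z$ but not $x$. Three coin tosses produce exactly this effect, and the effects of different triples multiply.

Several ingredients are borrowed. The database with one all-ones case, and the use of hidden variables to define $Q$, come from Chickering (1996). The graph argument is Karp's (1972) reduction from vertex cover to feedback vertex set, which turns each edge into a cycle, combined with the familiar use of auxiliary nodes to lower in-degree. For freely specified scores, Harviainen et al. (2026) likewise reduce from the complementary independent set problem, and Cussens et al. (2017) use auxiliary nodes to reach two parents. Our coin tosses are a conditional variant of the parity biases that Srebro (2001) mixes to prescribe clique weights in Markov networks. What we add is the distribution $Q$ and its exact formula, Lemma 1.

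## 2 K-LEARN is NP-Complete

We follow the input conventions of Chickering (1996). The metric is given by the structure prior and by a list of parameters, which are required to be derivable from Equation 2. The list need only cover parent sets of size at most $K$ and configurations that occur in $D$, because a configuration that does not occur contributes a factor of one. Numbers are rationals written in binary, and the structure prior is given in a form that can be evaluated in polynomial time.

For an integer $N \geq 0$, we have $\Gamma(a+N)/\Gamma(a) = a(a+1)\cdots(a+N-1)$. Hence, with $m$ cases, Equation 1 is $p(B_S)$ times $2nm$ rational factors of polynomial length. A proposed structure can therefore be scored exactly in polynomial time, and K-LEARN belongs to NP.

It remains to prove hardness. Section 2.1 gives the reduction and states two lemmas, Section 2.2 shows that the reduction is correct, and Section 2.3 proves the lemmas.

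### 2.1 Reduction from VERTEX COVER to K-LEARN

The only outside result we need is that the following problem is NP-complete (Karp, 1972):

**VERTEX COVER**
INSTANCE: A simple undirected graph $G = (V, E)$ and an integer $\ell$ with $0 \leq \ell \leq |V|$.
QUESTION: Is there a set $C \subseteq V$ with $|C| \leq \ell$ that contains an endpoint of every edge?

We first construct $U$. For each vertex $v$, with neighbors $u_1, \ldots, u_d$ listed in any order, we create binary variables $v_0, v_1, \ldots, v_d$, called the *chain* of $v$. We identify the last variable $v_d$ with the vertex $v$, so that $V \subseteq U$, and call the other variables *auxiliary*. For $1 \leq i \leq d$, we call $v_i$ a *link* and define its *preferred pair* to be

$$P(v_i) = \{v_{i-1}, u_i\}$$

(see Figure 1). Let $L$ be the set of all links, so that $|L| = 2|E|$.

```
            u_1        u_2        u_3
             ↓          ↓          ↓
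 v_0 -----> v_1 -----> v_2 -----> v_3 = v
```

FIGURE 1. The chain of a vertex $v$ with three neighbors. Arrows enter each link from its preferred pair.

The database has one case, in which every variable equals one. We set $N' = 1$, and we set $p(B_S) = 1$ for every structure, so prior equivalence holds.

The distribution $Q$ is defined by dealing bits to the variables, using independent fair coins.

1. Deal each variable one coin toss of its own.
2. For each link $v_i$, toss three coins $\alpha, \beta, \gamma$. If $\gamma = 0$, overwrite $\beta$ with $1 - \alpha$. Deal $\alpha$ to $v_{i-1}$, $\beta$ to $u_i$, and $\gamma$ to $v_i$.

The value of a variable is the product of the bits dealt to it.

Let $b(x)$ be the number of bits dealt to $x$, and let $b(S) = \sum_{x \in S} b(x)$ for $S \subseteq U$. We say that a link $x$ is *open* in $S$ if $P(x) \subseteq S$ and $x \notin S$, and we let $c(S)$ count the links that are open in $S$. Finally, let $F(S)$ be the probability under $Q$ that all variables in $S$ equal one, with $F(\emptyset) = 1$.

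**Lemma 1** *The distribution $Q$ is strictly positive, and $F(S) = 2^{-b(S) - c(S)}$ for every $S \subseteq U$.*

Equation 2 therefore defines valid, positive parameters. For a node $x$ with parents $\Pi$, the only ones required by our database are $N'_{ijk} = F(\Pi \cup \{x\})$ and $N'_{ij} = F(\Pi)$. Define the *gain* of $x$ with parents $\Pi$ to be

$$g(x, \Pi) = c(\Pi) - c(\Pi \cup \{x\})$$

Because $\Gamma(a+1) = a\,\Gamma(a)$, Equation 1 and Lemma 1 give

$$M(D, B_S) = \prod_{x \in U} \frac{F(\Pi_x \cup \{x\})}{F(\Pi_x)} = 2^{-b(U) + \sum_{x} g(x, \Pi_x)} \tag{3}$$

**Lemma 2** *Let $x \in U$ and $\Pi \subseteq U \setminus \{x\}$.*

*(a) If $x$ is a link and $P(x) \subseteq \Pi$, then $g(x, \Pi) \leq 1$. Otherwise, $g(x, \Pi) \leq 0$.*

*(b) We have $g(x, \emptyset) = 0$. If $x$ is a link, then $g(x, P(x)) = 1$.*

We complete the instance by choosing $t = 2^{-b(U) + |L| - \ell}$. By Equation 3, a structure reaches this threshold exactly when its total gain is at least $|L| - \ell$.

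The reduction takes polynomial time for each fixed $K$. There are $n = |V| + 2|E|$ variables and $O(n^{K+1})$ required parameters. Each parameter, like $t$, is a power of two whose exponent has magnitude $O(n)$ and is found by counting.

We can also supply $Q$ as a prior network with hidden nodes, as Chickering does. Each link has a hidden root that holds its three bits. For each variable $x$, hidden two-input AND nodes compute the product of the bits dealt to $x$ in Step 2. The visible node $x$ is a fair coin if this product is one, and is zero otherwise. This network has $O(n)$ nodes, each with a table of constant size.

### 2.2 Proof of NP-Hardness

We prove the two directions of the reduction in turn.

**Theorem 3** *If $G$ has a vertex cover $C$ with $|C| \leq \ell$, then some structure with at most two parents per node has $M(D, B_S) \geq t$.*

**Proof:** Give each link $x \notin C$ the parents $P(x)$, and give all other variables no parents. By Lemma 2(b), the total gain is $|L \setminus C| \geq |L| - \ell$.

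To see that this graph is acyclic, list the variables in three groups: first the vertices in $C$, then the chains of the vertices outside $C$, and last the auxiliary variables in the chains of the vertices in $C$. In the last two groups, list each chain by increasing index.

A link $v_i$ that has parents lies in one of the last two groups, and comes after $v_{i-1}$. If $v_i$ is in the second group, then $v \notin C$, so the neighbor $u_i$ belongs to the cover and is in the first group. If $v_i$ is in the third group, it comes after all vertices, including $u_i$. Thus every parent precedes its child. □

**Theorem 4** *If some structure $B_S$, with any number of parents per node, has $M(D, B_S) \geq t$, then $G$ has a vertex cover of size at most $\ell$.*

**Proof:** Call a link $x$ *broken* if $P(x) \not\subseteq \Pi_x$. By Lemma 2(a), the total gain is at most the number of unbroken links, so at most $\ell$ links are broken. Let $C$ be the set of vertices whose chains contain a broken link. The chains are disjoint, so $|C| \leq \ell$.

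If $v \notin C$, then $B_S$ contains a directed path $u_i \to v_i \to \cdots \to v_d = v$ from each neighbor $u_i$ of $v$. An edge of $G$ with both endpoints outside $C$ would therefore give directed paths in both directions between its endpoints. Because $B_S$ is acyclic, no such edge exists. □

**Theorem 5** *For every integer $K \geq 2$, K-LEARN with the BDe metric and prior equivalence is NP-complete. It remains so when all variables are binary, the database has one case, and the structure prior is uniform.*

**Proof:** Membership in NP was shown at the start of Section 2. By Theorems 3 and 4, for every $K \geq 2$ the polynomial reduction of Section 2.1 produces an instance with the same answer as the given instance of VERTEX COVER. □

Because Theorem 4 allows any number of parents, the same proof shows that the problem with no bound on parents is NP-hard when $Q$ is supplied as a prior network.

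### 2.3 Proof of Lemmas

**Proof of Lemma 1:** With positive probability, every bit dealt in Step 2 equals one. In that event each variable equals its own coin from Step 1, so every configuration of $U$ has positive probability.

Now consider the bits $\alpha, \beta, \gamma$ dealt for one link. We claim that any $r$ of them are all one with probability $2^{-r}$, except that the probability is halved for the pair $\{\alpha, \beta\}$. Each single bit is fair. The claim holds for every set containing $\gamma$, because nothing is overwritten when $\gamma = 1$. Finally, $\alpha = \beta = 1$ forces $\gamma = 1$, so this event has probability $1/8$.

The variables in $S$ all equal one exactly when the $b(S)$ bits dealt to them all equal one. The triples of Step 2 and the coins of Step 1 are mutually independent. Hence $F(S)$ is $2^{-b(S)}$, halved once for each link that deals $\alpha$ and $\beta$, but not $\gamma$, to members of $S$. These are precisely the $c(S)$ links that are open in $S$. □

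**Proof of Lemma 2:** (a) Any link other than $x$ that is open in $\Pi$ remains open in $\Pi \cup \{x\}$. Thus adding $x$ lowers $c$ by at most one, and can lower it only if $x$ is itself a link with $P(x) \subseteq \Pi$.

(b) No link is open in a set with fewer than two elements, so $g(x, \emptyset) = 0$. Now let $x = v_i$ be a link, let $T = P(x) \cup \{x\} = \{v_{i-1}, u_i, v_i\}$, and suppose that $P(y) \subseteq T$ for a link $y$. The pair $P(y)$ contains an auxiliary variable from the chain containing $y$. Every auxiliary variable in $T$ belongs to the chain of $v$, so $y = v_j$ for some $j$, and hence $u_j \in T$. The only neighbor of $v$ in $T$ is $u_i$, so $y = x$. It follows that $c(P(x)) = 1$ and $c(T) = 0$, which gives $g(x, P(x)) = 1$. □
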